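# Triangle-Free Graph Estimation from Edge Strength Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a triangle-free conditional independence graph on $d$ discrete variables. We assume only that every edge carries conditional mutual information at least $\epsilon$. There is no graphical Fermat's principle, no correlation decay, and no bound on the degrees or the potentials. For binary variables, we show that a greedy algorithm recovers every such graph from $\widetilde O(\epsilon^{-3}\log d)$ samples, in time $d^2\,\mathrm{poly}(\epsilon^{-1},\log d)$. The same algorithm recovers any Ising model of degree $\Delta$ from $\widetilde O(\Delta^2\epsilon^{-3}\log d)$ samples, uniformly over all temperatures. For every fixed alphabet and large $d$, the minimax sample size for triangle-free graphs is of order $\epsilon^{-1}\log(1/\epsilon)\log d$, the same as for forests. When large cliques are allowed, almost linearly many samples are necessary.

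## 1 Introduction

Let $\boldsymbol X=(X_1,\ldots,X_d)^T$ be a random vector with graph $G=(V,E)$. Two nodes $i,j$ are adjacent exactly when the conditional mutual information $I_{ij}=I(X_i;X_j\mid \boldsymbol X_{-ij})$ is positive. Recovering $G$ from $n$ samples requires a lower bound on the strength of the edges. We ask what else it requires.

For forests, the structural constraint does the remaining work (Chow and Liu, 1968; Liu et al., 2011). Lu and Liu (2015) propose to extend greedy estimation from forests to all triangle-free graphs. Their guarantee needs the graphical Fermat's principle, under which a known pairwise measure of dependence decreases along geodesics. It also needs gaps between the values of that measure. For mutual information, the principle fails already on complete bipartite graphs.

Another line of work allows arbitrary graphs and restricts the parameters. Ravikumar et al. (2010) assume incoherence, and Jalali et al. (2011) analyze greedy logistic regression under restricted strong convexity. Bresler (2015) removes these conditions for Ising models with bounded degrees and couplings. Vuffray et al. (2016), Klivans and Meka (2017) and Wu et al. (2019) obtain sample sizes exponential in the *width*, the largest $\ell_1$ norm of the parameters at a node. This dependence is unavoidable when edge strength is measured by the size of the coupling (Santhanam and Wainwright, 2012). Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2025) go beyond bounded width, notably for random couplings, but still control the size of the parameters.

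For Gaussian models, Misra et al. (2020) show that the degree and the smallest partial correlation are enough to bound the sample size. Their estimator searches over all neighborhoods. Polynomial-time guarantees of this kind are known for subclasses, such as attractive and walk-summable models (Kelner et al., 2020).

In this paper, we show that triangle-freeness can replace both kinds of assumption. There are three results.

First, we give a polynomial-time greedy algorithm whose guarantee does not involve the size of the parameters. For binary triangle-free models its sample size is $\widetilde O(\epsilon^{-3}\log d)$, where $\epsilon=\min_{(i,j)\in E}I_{ij}$. For general Ising models the bound is multiplied by the squared degree. To our knowledge, this is the first efficient algorithm for general Ising models with sample size $\mathrm{poly}(\Delta/\epsilon)\log d$. It shows that low temperature can make structure learning expensive only by making some edge uninformative.

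Second, on every fixed alphabet, triangle-free graphs and forests have the same minimax rate in high dimensions.

Third, some constraint on cliques is necessary. Without one, order $d/\log d$ samples are needed even for constant $\epsilon$.

The proofs rest on two ideas. In a triangle-free graph, the neighbors of a node are conditionally independent given all the other variables, so the signals of different edges add up. This uses the submodularity of mutual information under conditional independence (Krause and Guestrin, 2005). Next, after a suitable reweighting of the classes, an omitted neighbor produces a directional derivative of the logistic loss that is *proportional to its coefficient*. The size of the coefficients therefore cancels from the analysis. The reweighting is the classical case-control device (Prentice and Pyke, 1979), and the reduction to pairs of symbols follows Klivans and Meka (2017).

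### 1.1 Paper Organization

Section 2 defines edge strength and proves two inequalities for neighborhoods. Section 3 presents the algorithm and its consistency. Section 4 gives the minimax rate and the lower bounds. The longer proofs are in the appendices.

## 2 Preliminaries and Notations

Each variable takes values in a set $\mathcal A$ of size $q$, and the law $P$ of $\boldsymbol X$ is strictly positive. Constants $c,C>0$ depend only on $q$. The notation $\widetilde O$ hides powers of the logarithm of its argument. We write $\mathbb P_n$ for the sample average, $\sigma(t)=1/(1+e^{-t})$, and
$$H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2\le \mathrm{KL}(\mu\|\nu).$$

We call $P$ *pairwise* if
$$P(\boldsymbol x)\propto\exp\Big(\sum_{i}\theta_i(x_i)+\sum_{(i,j)\in E}\theta_{ij}(x_i,x_j)\Big).$$
By the Hammersley–Clifford theorem, every $P$ with a triangle-free graph is pairwise.

Let $N_u$ be the neighborhood of $u$. Let $\chi$ be an integer such that every $N_u$ is a union of $\chi$ independent sets. We can take $\chi=1$ for triangle-free graphs, and $\chi=\Delta$ for graphs of maximum degree $\Delta$.

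### 2.1 Edge Strength and the Star Inequalities

The size of an interaction is
$$\|\theta_{uj}\|=\max_{a,b,x,x'}\{\theta_{uj}(a,x)-\theta_{uj}(b,x)-\theta_{uj}(a,x')+\theta_{uj}(b,x')\}.$$

**Definition 2.1** (Normalized Conditional Covariance). For an edge $(u,j)$, draw $X_j'$ from the law of $X_j$ given $\boldsymbol X_{-uj}$, conditionally independently of $(X_u,X_j)$. Define
$$\gamma_{uj}=\frac{\mathbb E[\theta_{uj}(X_u,X_j)-\theta_{uj}(X_u,X_j')]}{\|\theta_{uj}\|}.$$

**Lemma 2.2.** We have $\gamma_{uj}\|\theta_{uj}\|\ge I_{uj}$. If $\mathcal A=\{0,1\}$, then $\gamma_{uj}=\mathbb E|\mathrm{Cov}(X_u,X_j\mid\boldsymbol X_{-uj})|$. In that case, for $\epsilon\le1/4$, the bound $I_{uj}\ge\epsilon$ implies $\gamma_{uj}\ge c\epsilon/\log(1/\epsilon)$.

*Proof.* Condition on $\boldsymbol X_{-uj}$, and compare the law of $(X_u,X_j)$ with the product of its marginals. Their log ratio is $\theta_{uj}$ plus univariate terms. Hence $\gamma_{uj}\|\theta_{uj}\|$ is the expected sum of the two KL divergences between them. One of these has expectation $I_{uj}$.

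In the binary case, $\theta_{uj}=\pm\|\theta_{uj}\|x_ux_j$ plus univariate terms, and the conditional covariance has the same sign. This gives the formula for $\gamma_{uj}$. The two laws are at total variation distance $t=2|\mathrm{Cov}|\le 1/2$. By Fano's inequality, their entropies differ by at most $\mathrm{Ent}(t)+t\log3$, where $\mathrm{Ent}$ is the binary entropy. Concavity gives $I_{uj}\le C\gamma_{uj}\log(1/\gamma_{uj})$. □

Fix $u$ and an independent set $T\subset N_u$. Let $Z$ consist of all variables outside $T\cup\{u\}$. Write $\pi_a=\mathbb P(X_u=a\mid Z)$, and let $\mu_a$ be the law of $\boldsymbol X_T$ given $Z$ and $X_u=a$.

**Proposition 2.3** (Star Inequalities). For a pairwise model,
$$\sum_{j\in T}I_{uj}\le I(X_u;\boldsymbol X_T\mid Z)\le\log q, \tag{2.1}$$
$$\sum_{j\in T}\gamma_{uj}\|\theta_{uj}\|\le\sum_{a\ne b}\mathbb E\big[(\pi_a\wedge\pi_b)\,\mathrm{KL}(\mu_b\|\mu_a)\big]. \tag{2.2}$$
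In particular, if $G$ is triangle-free and $I_{ij}\ge\epsilon$ on every edge, then all degrees are at most $(\log q)/\epsilon$.

*Proof.* Since $T$ is independent, $\mu_a=\bigotimes_{j\in T}\mu_a^j$, and each factor depends only on $Z$. For $A\subset T\setminus\{j\}$, writing $H$ for entropy,
$$I(X_u;X_j\mid Z,\boldsymbol X_A)=H(X_j\mid Z,\boldsymbol X_A)-H(X_j\mid Z,X_u).$$
This decreases in $A$, so it is at least $I_{uj}$. The chain rule gives (2.1).

Let $\nu_a=\mathbb P(X_u=a\mid\boldsymbol X_{-uj})$. Up to a constant, $\log(\mu^j_a/\mu^j_b)$ equals $\theta_{uj}(a,\cdot)-\theta_{uj}(b,\cdot)$. Pairing the terms $(a,b)$ and $(b,a)$ gives
$$\gamma_{uj}\|\theta_{uj}\|=\mathbb E\sum_{a\ne b}\nu_a\nu_b\langle\mu_a^j-\mu_b^j,\theta_{uj}(a,\cdot)\rangle=\mathbb E\sum_{a\ne b}\nu_a\nu_b\,\mathrm{KL}(\mu_b^j\|\mu_a^j).$$
Now use $\mathbb E[\nu_a\nu_b\mid Z]\le\pi_a\wedge\pi_b$ and sum over $j$. □

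#### 2.1.1 Comparison to Fermat's Principle and Bounded Width

**Example 2.4.** Consider the zero-field Ising model on $K_{2,m}$ with all couplings equal to $m^{-1/2}$. Montanari and Pereira (2009) use graphs of this kind against correlation thresholding. The correlation of the two hubs tends to $\tanh 1$, whereas adjacent nodes have correlation $O(m^{-1/2})$. Thus negative mutual information is not a Fermat metric. Every edge has $I_{ij}\asymp1/m$, so our bounds are polynomial in $m$. The width is $\sqrt m$, so the width-based bounds are exponential in $\sqrt m$.

One could try to truncate large parameters and then apply the risk bounds for $\ell_1$-constrained logistic regression, which are polynomial in the norm. The next result, proved in Appendix F, shows that this route cannot give a bound polynomial in $1/\epsilon$.

**Proposition 2.5.** For arbitrarily small $\epsilon$, there is a binary model on a bipartite graph with $I_{ij}\ge\epsilon$ on every edge and the following property. At one node, every logistic predictor whose log loss is within $\epsilon$ of the optimum has a coefficient of size at least $\exp(\epsilon^{-c})$.

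## 3 Method of Graph Estimation

### 3.1 Graph Estimation Algorithm

Fix a node $u$. For $S\subset V\setminus\{u\}$, let $\mathcal F_S$ be the space of functions $g(\boldsymbol x)=g_0+\sum_{j\in S}g_j(x_j)$. For symbols $a\ne b$ and a number $K\ge1$, put
$$Y=\mathbb 1\{X_u=a\},\qquad W=\mathbb 1\{X_u=a\}+K^{-1}\mathbb 1\{X_u=b\},$$
$$\widehat R_{abK}(g)=\mathbb P_n\big[W\{\log(1+e^{g})-Yg\}\big],\qquad \widehat R_{abK}(S)=\inf_{g\in\mathcal F_S}\widehat R_{abK}(g).$$
This is an unpenalized logistic regression in which class $b$ is down-weighted. Given a power of two $K_*$, define
$$\Phi_u(S)=\sum_{a\ne b}\ \sum_{K\in\{1,2,4,\ldots,K_*\}}K\,\widehat R_{abK}(S),\qquad \Psi_u(S)=\sum_{a\ne b}\widehat R_{ab1}(S).$$

**Algorithm 1** Reweighted Forward Selection

**Input:** The sample and parameters $K_*,s,\tau$.

For each $u\in V$:

1. Start from $S=\varnothing$.
2. Repeat $\min(s,d-1)$ times: add to $S$ a node $j\notin S\cup\{u\}$ minimizing $\Phi_u(S\cup\{j\})$.
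3. Set $\widehat N_u=\{j\in S:\Psi_u(S\setminus\{j\})-\Psi_u(S)>\tau\}$.

**Output:** The graph $\widehat G$ joining each $u$ to $\widehat N_u$.

All scores are computed to additive accuracy $1/n$.

The weights address a specific difficulty. An edge may be visible only on a rare event. An incomplete logistic model can be very confident on that event, and then its residuals hide the edge. Favoring one class makes confident predictions against that class expensive.

### 3.2 Graph Estimation Consistency

**Assumption 3.1.** The model is pairwise. Every edge satisfies $I_{ij}\ge\epsilon$ and $\gamma_{ij}\ge\gamma$, where $\epsilon,\gamma\in(0,1/4]$.

For binary variables, Lemma 2.2 derives the second condition from the first. Put $\kappa=\epsilon\wedge\gamma$ and $L=\log(\chi/\kappa)$. We choose $K_*$ as the least power of two above $C_1\gamma^{-2}$, and
$$s=\lceil C_2\chi^2\gamma^{-2}L^5\rceil,\qquad \tau=c_0\epsilon/\log(1/\epsilon).$$
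For $\delta\in(0,1/2)$, the sample size condition is
$$n\ge C\kappa^{-1}Ls\log(nd/\delta). \tag{3.1}$$

The first lemma takes the place of the graphical Fermat's principle. It says that the greedy search cannot stall while a neighbor is missing.

**Lemma 3.2** (Progress). Under Assumption 3.1 and (3.1), the following holds with probability at least $1-\delta/2$. For every $u$ and every $S$ with $|S|\le s$ and $N_u\not\subset S$, some $j\in N_u\setminus S$ satisfies
$$\Phi_u(S\cup\{j\})\le\Phi_u(S)-c\,\gamma^2\chi^{-2}L^{-3}.$$

The second lemma controls the pruning step. Define the true log odds and their score by
$$h_{ab}(\boldsymbol x)=\log\frac{\mathbb P(X_u=a\mid\boldsymbol x_{-u})}{\mathbb P(X_u=b\mid\boldsymbol x_{-u})},\qquad \Psi_u^*=\sum_{a\ne b}\widehat R_{ab1}(h_{ab}).$$
Since $h_{ab}\in\mathcal F_{N_u}$, we have $\Psi_u(S)\le\Psi_u^*$ whenever $S\supset N_u$. For $\xi>0$, write
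$$\zeta_S(\xi)=\{(q|S|+1)\log(n+1)+\xi\}/n.$$

**Lemma 3.3** (Separation). Let the model be pairwise with $I_{ij}\ge\epsilon$ on every edge. Fix $u$, $S$ and a possibly empty independent set $T\subset N_u\setminus S$. If $c_0$ is small enough, then with probability at least $1-Ce^{-\xi}$,
$$\Psi_u(S)-\Psi_u^*\ge2\tau|T|-C\zeta_S(\xi).$$

The two lemmas are proved in Appendices B and C.

**Theorem 3.4** (Graph Recovery Consistency). Under Assumption 3.1 and (3.1), Algorithm 1 returns $G$ with probability at least $1-\delta$. Its running time is $d^2\,\mathrm{poly}(n)$.

*Proof.* The constant predictor $g=\log K$ shows that
$$\widehat R_{abK}(\varnothing)\le\widehat R_{abK}(\log K)\le\{1+\log(1+K)\}/K. \tag{3.4}$$
Hence $0\le\Phi_u\le CL^2$. By Lemma 3.2, each step taken while a neighbor is missing lowers $\Phi_u$ by at least $c\gamma^2\chi^{-2}L^{-3}-2/n$. For $C_2$ large, the selected set $S$ therefore contains $N_u$.

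Apply Lemma 3.3 to all $u$ and all sets of size at most $s$, with $\xi=(s+1)\log d+\log(C/\delta)$. For each set, take $T$ to be one missing neighbor if there is one, and empty otherwise. By (3.1), the error terms are at most $\tau/4$. Thus $\Psi_u(S\setminus\{j\})-\Psi_u(S)$ is at least $7\tau/4$ for $j\in N_u$, and at most $\tau/4$ for other $j\in S$. Pruning returns $N_u$.

For the running time, Fenchel duality gives
$$\widehat R_{abK}(S)=\max\Big\{\frac1n\sum_{t=1}^nW_t\,\mathrm{Ent}(p_t):\ p\in[0,1]^n,\ \sum_{t=1}^nW_t(p_t-Y_t)\phi(\boldsymbol x_t)=0\ \text{ for all }\phi\Big\},$$
where $\phi$ ranges over the constant and the indicators $\mathbb 1\{x_j=v\}$, $j\in S$, $v\in\mathcal A$. Replace $\mathrm{Ent}$ by a concave piecewise linear approximation with error $1/\mathrm{poly}(n)$. The result is a linear program of size $\mathrm{poly}(n)$, whether or not the infimum over $g$ is attained. The algorithm evaluates $O(sd^2)$ scores. □

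Taking $\gamma=c\epsilon/\log(1/\epsilon)$ from Lemma 2.2 gives our main conclusion.

**Corollary 3.5** (Binary Models). Suppose the variables are binary and $I_{ij}\ge\epsilon$ on every edge. With probability at least $1-\delta$, Algorithm 1 recovers

1. every triangle-free graph from $\widetilde O(\epsilon^{-3}\log(d/\delta))$ samples;
2. the graph of every Ising model of maximum degree $\Delta$ from $\widetilde O(\Delta^2\epsilon^{-3}\log(d/\delta))$ samples.

The couplings and external fields are arbitrary.

**Remark 3.6.** The success probability and the numbers $I_{ij}$ are continuous in $P$. Corollary 3.5 therefore extends to any limit of Ising models on $G$ with $I_{ij}>\epsilon$ on $E$. This includes models with hard constraints.

**Remark 3.8.** When the independent sets are singletons, the proofs use only that $X_u$ is logistic given the other variables. They thus recover the support of a $k$-sparse logistic regression, with any law of binary covariates, from $\widetilde O(k^2\epsilon^{-3}\log d)$ samples. The requirement is that each relevant covariate has information at least $\epsilon$ about the response given the other covariates.

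## 4 Minimax Rates of Graph Estimation

If computation is unrestricted, the parameter $\gamma$ is unnecessary on every alphabet. Define
$$\widetilde N_u\in\operatorname*{arg\,min}_{|S|\le(\log q)/\epsilon}\{\Psi_u(S)+\tau|S|\}.$$

**Theorem 4.1.** Let $G$ be triangle-free, with $I_{ij}\ge\epsilon$ on every edge and $\epsilon\le1/4$. If
$$n\ge C\,\frac{\log(1/\epsilon)}{\epsilon}\Big(\log\frac d\delta+\frac{\log n}{\epsilon}\Big),$$
then $\widetilde N_u=N_u$ for all $u$ with probability at least $1-\delta$.

**Theorem 4.2.** Let $d$ be sufficiently large. In each of the following cases, every estimator fails with probability at least $1/2$ on some model in the class.

1. The class consists of forests with $I_{ij}\ge\epsilon$ on every edge, where $\epsilon\le c$, and $n\le c\,\epsilon^{-1}\log(1/\epsilon)\log d$.
2. The class consists of Ising models whose edges form one $m$-clique, with $I_{ij}\ge1/4$ on every edge. Here $m\le d/2$ is even, and $n\le c\,m\log(d/m)/\log(m+1)$.

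The proofs are in Appendices D and E.

**Remark 4.3.** When $\log d\ge C\epsilon^{-1}\log(1/\epsilon)$, the minimax sample size is $\Theta(\epsilon^{-1}\log(1/\epsilon)\log d)$ for both forests and triangle-free graphs. Part 2 shows that a polynomial dependence on $\chi$ in Theorem 3.4 is necessary. With $m\asymp d$, it gives the lower bound $d/\log d$.

## 5 Conclusion

A lower bound on conditional mutual information suffices to recover every discrete triangle-free graphical model, at the rate of forests in high dimensions. For binary variables it also suffices for a polynomial-time greedy algorithm.

Three questions remain. The efficient rate $\epsilon^{-3}$ is worse than the minimax rate. For $q>2$, our efficient guarantee also needs the normalized covariance $\gamma$. Finally, continuous variables are not treated here.

## A Auxiliary Lemmas

Fix $u,S,a,b,K$. Write $\widehat R=\widehat R_{abK}$ and $f=h_{ab}+\log K$. Let $\mathsf D(g,f)$ be the divergence $\mathrm{KL}(\mathrm{Ber}(\sigma(g))\|\mathrm{Ber}(\sigma(f)))$, and let $\mathsf H(g,f)$ be the squared Hellinger distance between the same two laws.

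**Lemma A.1.** Each of the following holds with probability at least $1-e^{-\xi}$.

1. $\widehat R(S)\ge\widehat R(f)-\zeta_S(\xi)$.
2. If $K=1$, then $\widehat R(S)\ge\widehat R(f)+\inf_{g\in\mathcal F_S}\mathbb P_n[W\mathsf H(g,f)]-2\zeta_S(\xi)$.

*Proof.* Retain observation $t$ independently with probability $W_t$. Condition on the covariates and the retention indicators. The retained labels $\boldsymbol y$ are then independent with log odds $f$. Let $Q_g$ be their likelihood under log odds $g$.

We bound the sum of maximized likelihoods as in Shtarkov (1987). For $g\in\mathcal F_S$, the value $Q_g(\boldsymbol y)$ depends on $\boldsymbol y$ through $q|S|+1$ counts. These divide the label vectors into at most $J=(n+1)^{q|S|+1}$ classes, and each $Q_g$ is constant on each class. Therefore
$$\mathbb E\sup_g\frac{Q_g}{Q_f}=\sum_{\text{classes }\mathcal C}\sup_gQ_g(\mathcal C)\le J.$$
Given the original sample, the mean of $\log(Q_g/Q_f)$ is $n\{\widehat R(f)-\widehat R(g)\}$. Jensen's inequality yields $\mathbb E\exp[n\{\widehat R(f)-\widehat R(S)\}]\le J$. Markov's inequality proves part 1.

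For $K=1$ the retention indicator is $W_t$. Under the same conditioning,
$$\mathbb E\sup_g\sqrt{Q_g/Q_f}\le J\sup_g\sum_{\boldsymbol y}\sqrt{Q_gQ_f}\le J\exp\Big(-\frac n2\inf_g\mathbb P_n[W\mathsf H(g,f)]\Big).$$
Markov's inequality proves part 2. □

**Lemma A.2.** Let $F:\mathcal A^d\times\mathbb R\to[0,B]$, and suppose the sublevel sets of each $F(\boldsymbol x,\cdot)$ are intervals. With probability at least $1-e^{-\xi}$, every $g\in\mathcal F_S$ satisfies
$$\mathbb P_nF(\boldsymbol X,g(\boldsymbol X))\ge\tfrac14\mathbb EF(\boldsymbol X,g(\boldsymbol X))-CB\zeta_S(\xi).$$

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993). For a class of sets with growth function $\Pi$, the probability that some member $A$ has $P(A)-\mathbb P_n(A)>v\sqrt{P(A)}$ is at most $4\Pi(2n)e^{-nv^2/4}$. Outside this event, $\mathbb P_n(A)\ge P(A)/2-v^2/2$.

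Fix a level $r$ and consider the sets $\{F(\boldsymbol x,g(\boldsymbol x))>r\}$. On $2n$ points, membership is determined by the signs of at most $4n$ affine functions of $g$. Hence $\Pi(2n)\le(8n+1)^{q|S|+1}$. Take a union bound over the levels $r_i=B2^{-i}$, $1\le i\le\lceil\log_2n\rceil$, with $v^2=C\zeta_S(\xi)$. The claim follows from
$$F-B/n\le\sum_ir_i\mathbb 1\{F>r_i\}\le2F.\qquad\square$$

We also use the following inequality. For $A\ge1$ and $\Lambda=\log(\mu/\nu)$,
$$\mathrm{KL}(\mu\|\nu)\le CA\,H^2(\mu,\nu)+\sum\mu\,\Lambda\,\mathbb 1\{\Lambda>A\}. \tag{A.1}$$
Indeed, $\mathrm{KL}=\sum\nu\,\varphi(\mu/\nu)$ with $\varphi(r)=r\log r-r+1$. We have $\varphi(r)\le CA(\sqrt r-1)^2$ for $r\le e^A$, and $\varphi(r)\le r\log r$ for $r\ge1$.

**Lemma A.3.** Let $\mu_a,\mu_b$ be positive distributions on a finite set, and let $\Lambda=\log(\mu_b/\mu_a)\le M$. Let $\alpha,\beta>0$ with $\alpha+\beta\le1$. Put $m=\alpha\mu_a+\beta\mu_b$ and $f=\log(\alpha/\beta)-\Lambda$. For a constant $g$, write $t=\sigma(g)$ and $t_0=\alpha/\{4(\alpha+\beta)\}$.

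1. We have $\sum m\,\mathsf H(g,f)\ge(\alpha\wedge\beta)H^2(\mu_a,\mu_b)/4$.
2. If $t<t_0$, then $\sum m\,\mathsf H(g,f)\ge\alpha/4$.
3. If $t\ge t_0$, then
$$\sum m\,\mathsf H(g,f)+\beta\sum\mu_b\{\mathsf D(g,f)\wedge M\}\ge\frac{c(\alpha\wedge\beta)\,\mathrm{KL}(\mu_b\|\mu_a)}{\log(4e/\beta)}.$$

*Proof.* Since $\sigma(f)=\alpha\mu_a/m$,
$$\sum m\,\mathsf H(g,f)=\|\sqrt{\alpha\mu_a}-\sqrt{tm}\|_2^2+\|\sqrt{\beta\mu_b}-\sqrt{(1-t)m}\|_2^2.$$
Let $\boldsymbol e$ be the unit vector along $\sqrt m$. The first term is at least
$$\alpha(1-\langle\sqrt{\mu_a},\boldsymbol e\rangle^2)\ge\tfrac\alpha2\|\sqrt{\mu_a}-\boldsymbol e\|_2^2.$$
The second term is bounded in the same way, and the triangle inequality gives part 1. The first term is also at least $(\sqrt\alpha-\sqrt{t(\alpha+\beta)})^2$, which gives part 2.

For part 3, put $A=2\log(4e/\beta)$. We have $\sigma(f)\le(\alpha/\beta)e^{-\Lambda}$ and $t\ge\alpha/4$. On $\{\Lambda>A\}$, it follows that
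$$\mathsf D(g,f)\ge t\log\frac{t}{\sigma(f)}-t\ge t\{\Lambda-\log(4e/\beta)\}\ge t\Lambda/2.$$
Also $t\Lambda/2\le M$ and $\beta t\ge(\alpha\wedge\beta)/8$. So the second term in part 3 is at least $\frac{\alpha\wedge\beta}{16}\sum\mu_b\Lambda\mathbb 1\{\Lambda>A\}$. Combine this with part 1 and (A.1). □

## B Proof of Lemma 3.2

Fix $u$ and $S$ with $|S|\le s$ and $N_u\not\subset S$.

**Choice of the regression.** Partition $N_u\setminus S$ into at most $\chi$ independent sets. Let $T$ be the one with the largest total $M=\sum_{j\in T}\|\theta_{uj}\|$. By Assumption 3.1 and Lemma 2.2,
$$\Gamma:=\sum_{j\in T}\gamma_{uj}\|\theta_{uj}\|\ge\max(\gamma M,\epsilon).$$
Use the notation $Z,\pi_a,\mu_a$ of Section 2.1. By (2.2), there are $a\ne b$ such that
$$\mathbb EU\ge\Gamma/q^2,\qquad U:=(\pi_a\wedge\pi_b)\,\mathrm{KL}(\mu_b\|\mu_a). \tag{B.1}$$
The function $\log(\mu_b/\mu_a)$ has oscillation at most $M$ and takes a nonpositive value. Hence it is at most $M$, and $U\le(\pi_a\wedge\pi_b)M$.

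Let $K$ be the least element of $\{1,2,4,\ldots,K_*\}$ that is at least $M$. If there is none, take $K=K_*$. The choices $T,M,a,b,K$ depend on $(u,S)$ and not on the sample. Define
$$F_1=W\mathsf H(g,f),\qquad F_2=K^{-1}\mathbb 1\{X_u=b\}\{\mathsf D(g,f)\wedge M\},\qquad F_3=\mathbb 1\{X_u=a,\ g<0\}.$$
These satisfy the hypothesis of Lemma A.2 with bounds $2$, $M/K$ and $1$.

Apply that lemma and Lemma A.1(1), with a union bound over the at most $d^{s+1}$ pairs $(u,S)$. With probability at least $1-\delta/2$, all their conclusions hold with $\zeta_S(\xi)\le\zeta:=Cs\log(nd/\delta)/n$. By (3.1), we can make $\zeta L/\kappa$ smaller than any given constant. We work on this event.

Write $f=f_S+\sum_{j\in N_u\setminus S}w_j(x_j)$, with $f_S\in\mathcal F_S$ and $0\le w_j\le\|\theta_{uj}\|$. Let $g$ minimize $\widehat R$ over a closed ball of $\mathcal F_S$ that contains $f_S$ and the constant $\log K$. With $\widehat R'(g)[\cdot]$ denoting the directional derivative, optimality and (3.4) give
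$$\widehat R'(g)[f_S-g]\ge0,\qquad \widehat R(g)\le\{1+\log(1+K)\}/K\le CL/K. \tag{B.2}$$
Expectations below are over a new observation, with $g$ held fixed.

**A population bound.** We claim that
$$\mathbb E(F_1+F_2)\ge c\,\Gamma/(KL). \tag{B.3}$$
Since $S\cap T=\varnothing$, the function $g$ is constant given $Z$. Apply Lemma A.3 conditionally on $Z$, with $\alpha=\pi_a$ and $\beta=\pi_b/K$. The left side of its part 3 is $\mathbb E[F_1+F_2\mid Z]$.

Put $\eta=\gamma/(4q^2)$. Values of $Z$ with $\pi_b<\eta$ contribute at most $\eta M\le\Gamma/(4q^2)$ to $\mathbb EU$, and we discard them. For the other values, if $\sigma(g)\ge t_0$, part 3 gives
$$\mathbb E[F_1+F_2\mid Z]\ge cU/(KL).$$

It remains to treat the values with $\sigma(g)<t_0$. If $K\ge M$, part 2 gives
$$\mathbb E[F_1\mid Z]\ge\pi_a/4\ge U/(4K).$$
If $K=K_*<M$, we discard these values too. They all have $g<0$, so their contribution to $\mathbb EU$ is at most $M\,\mathbb EF_3$. By (B.2), for $C_1$ large,
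$$\mathbb EF_3\le4\,\mathbb P_nF_3+C\zeta\le4\widehat R(g)/\log2+C\zeta\le\eta.$$
In both cases the discarded values contribute at most $\Gamma/(2q^2)$ to $\mathbb EU$. Now (B.1) proves (B.3).

**A large coordinate derivative.** The logistic loss satisfies the identity
$$\widehat R'(g)[g-f]=\widehat R(g)-\widehat R(f)+\mathbb P_n[W\mathsf D(g,f)].$$
We have $W\mathsf D\ge(F_1+F_2)/2$. Lemmas A.1 and A.2 and (B.3) therefore give
$$\widehat R'(g)[g-f]\ge c\,\Gamma/(KL)-C\zeta(1+M/K).$$
If $K=1$, then $\Gamma/K\ge\epsilon$. If $K>1$, then $M>K/2$, so $\Gamma/K\ge\gamma/2$. In addition, $\Gamma/K\ge\gamma M/K$. Thus $\Gamma/K\ge\kappa(1+M/K)/3$, and the error term is absorbed. Together with (B.2), this yields
$$-\widehat R'(g)[f-f_S]\ge\widehat R'(g)[g-f]\ge c\,\gamma M/(KL).$$

The function $f-f_S$ is a combination of indicators $\mathbb 1\{x_j=v\}$ with $j\in N_u\setminus S$. Its coefficients have $\ell_1$ norm at most $q\chi M$. The factor $M$ cancels, and one such indicator $\phi$ has
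$$|\rho|\ge\frac{c\gamma}{\chi KL},\qquad \rho:=\widehat R'(g)[\phi].$$

**Descent.** Let $\psi(t)=\log(1+e^t)$. We have
$$\psi''(g)\le|Y-\sigma(g)|\le\psi(g)-Yg,\qquad \psi''(g+r)\le e^{|r|}\psi''(g).$$
Hence $|\rho|\le\widehat R(g)$, and for $|r|\le1$,
$$\widehat R(g+r\phi)\le\widehat R(g)+r\rho+\tfrac e2r^2\widehat R(g).$$
Take $r=-\rho/(e\widehat R(g))$. By (B.2), the loss falls by at least
$$\frac{\rho^2}{2e\widehat R(g)}\ge\frac{c\gamma^2}{\chi^2KL^3}.$$
Let the radius of the ball tend to infinity, so that $\widehat R(g)\to\widehat R(S)$. We obtain
$$\min_{j\in N_u\setminus S}K\widehat R(S\cup\{j\})\le K\widehat R(S)-c\gamma^2\chi^{-2}L^{-3}.$$
The other terms of $\Phi_u$ cannot increase when $S$ grows. □

## C Proof of Lemma 3.3

For $T=\varnothing$, the claim follows from Lemma A.1(1). Otherwise, let
$$\mathcal H=\sum_{a\ne b}\mathbb E[(\pi_a\wedge\pi_b)H^2(\mu_a,\mu_b)].$$
For each pair $a\ne b$ and $K=1$, apply Lemma A.1(2), then Lemma A.2 to $W\mathsf H$, and then Lemma A.3(1) conditionally on $Z$. With probability at least $1-Ce^{-\xi}$,
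$$\Psi_u(S)-\Psi_u^*\ge\mathcal H/16-C\zeta_S(\xi).$$

Put $\bar\mu=\sum_b\pi_b\mu_b$. By (2.1),
$$|T|\epsilon\le I(X_u;\boldsymbol X_T\mid Z)=\mathbb E\sum_a\pi_a\mathrm{KL}(\mu_a\|\bar\mu).$$
Note that $\mu_a/\bar\mu\le1/\pi_a$. A term with $\pi_a<(\epsilon/2q)^2$ is at most $\pi_a\log(1/\pi_a)\le\epsilon/(2q)$. For the other terms, (A.1) and the convexity of $H^2$ give
$$\mathrm{KL}(\mu_a\|\bar\mu)\le C\log(1/\epsilon)\sum_b\pi_bH^2(\mu_a,\mu_b).$$
Hence $|T|\epsilon\le\epsilon/2+C\log(1/\epsilon)\mathcal H$. For $c_0$ small, this implies $\mathcal H/16\ge2\tau|T|$. □

## D Proof of Theorem 4.1

By Proposition 2.3, the set $N_u$ is feasible. Let $S\ne N_u$ be feasible, with $t$ missing neighbors and $r$ extra nodes. The set $N_u\setminus S$ is independent because $G$ is triangle-free.

For each $u$ and $k$, at most $d^k$ sets have $t+r=k$. We apply Lemma 3.3 with $\xi=(t+r)\log(Cd^2/\delta)$ and take a union bound. Since $\Psi_u(N_u)\le\Psi_u^*$, with probability at least $1-\delta$ all such $u$ and $S$ satisfy
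$$\Psi_u(S)+\tau|S|-\Psi_u(N_u)-\tau|N_u|\ge\tau(t+r)-\frac Cn\Big\{\frac{\log n}{\epsilon}+(t+r)\log\frac d\delta\Big\}.$$
The right side is positive under the stated condition on $n$. □

## E Proof of Theorem 4.2

In each part we give a finite family, with zero probabilities allowed, on which every estimator has average error at least $0.6$. A sufficiently small perturbation then gives positive models with error at least $1/2$.

**Part 1.** Choose a uniform perfect matching on the first $2\lfloor d/2\rfloor$ nodes. Independently, each matched pair equals $(1,1)$ with probability $\eta=4\epsilon/\log(1/\epsilon)$, and equals $(0,0)$ otherwise. Every edge has $I_{ij}=\mathrm{Ent}(\eta)\ge2\epsilon$.

If $n\le(\log d)/(4\eta)$, a given pair is zero throughout the sample with probability at least $d^{-1/2}$. With probability at least $0.9$, this happens for two or more pairs. Given the data, the matching on the all-zero nodes is uniform, and there are then at least three possibilities. The error is at least $0.9\cdot2/3=0.6$. To obtain positivity, mix each pair law with a small multiple of the uniform law on $\mathcal A^2$.

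**Part 2.** This is a binary analogue of the hidden clique of Wang et al. (2010). Choose a uniform set $A$ of size $m$. Let $P_A$ be uniform on $\{\boldsymbol x\in\{0,1\}^d:\sum_{i\in A}x_i=m/2\}$. It is the limit, as $\beta\to\infty$, of the Ising models proportional to $\exp\{-\beta(\sum_{i\in A}x_i-m/2)^2\}$.

For $i,j\in A$, the other variables determine $X_i+X_j$, which equals one with probability at least $1/2$. Hence $I_{ij}\ge(\log2)/2>1/4$. The KL divergence of $P_A$ from the uniform law is at most $\log(m+1)$. By Fano's inequality, the error is at least
$$1-\frac{n\log(m+1)+\log2}{\log\binom dm}\ge0.6.\qquad\square$$

## F Proof of Proposition 2.5

Let $\mathcal G$ be the auxiliary graph whose maximal cliques are $\{o\}$ and
$$\{a_i,b_i,c_i\},\quad\{a_i,b_i,c_i'\},\quad\{c_i,a_{i+1}\},\quad\{c_i',b_{i+1}\},\qquad1\le i\le k.$$
Its degrees are at most four. Put $B=2^{k+2}$. Give $a_i$ and $b_i$ weight $2^i$, give $c_i$ and $c_i'$ weight $B-2^{i+1}$, and give $o$ weight $B$. Call these weights $w_v$. Maximal cliques have weight $B$, and all other cliques weigh less.

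We represent each vertex $v$ by a subcube $Q_v\subset\{0,1\}^{m+1}$, so that two subcubes meet exactly when their vertices are adjacent. We use the random covering argument of Alon (1986). Let $Q_o=\{y_0=1\}$, and set $y_0=0$ on the other subcubes. For each further coordinate $l$, select every vertex other than $o$ independently with probability $1/5$. Set $y_l=1$ for the selected vertices. Set $y_l=0$ for the vertices $v\ne o$ whose closed neighborhood contains no selected vertex.

Adjacent vertices are never separated, and each coordinate separates a given nonadjacent pair in $\mathcal G-o$ with constant probability. Thus $m=O(\log k)$ suffices. Pairwise intersecting subcubes have a common point.

Let $P$ be uniform on the binary triples $(\boldsymbol x,\boldsymbol y,z)$ such that
$$x_v=1\ \Rightarrow\ \boldsymbol y\in Q_v,\qquad z=1\ \Rightarrow\ \sum_vw_vx_v=B.$$
The support of $\boldsymbol x$ is always a clique, so there are $\mathcal N=k^{O(1)}$ triples. They are the minimizers of $z(B-\sum_vw_vx_v)$ plus a large penalty for each violated implication between an $x_v$ and a $y_l$. Hence $P$ is a limit of Ising models on a bipartite graph, with sides $\boldsymbol x$ and $(\boldsymbol y,z)$.

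For each edge, some value of the other variables allows exactly three of the four values of its endpoints. Thus $I_{ij}\ge c/\mathcal N$. Take $\epsilon=c'/(\mathcal Nm^2)$ with $c'$ small, and take an Ising model sufficiently close to $P$.

Let $g$ be an affine predictor of the log odds of $z$ with excess log loss at most $\epsilon$. At each allowed $(\boldsymbol x,\boldsymbol y)$, its KL error is at most $2c'/m^2$. Therefore $|g|\le1/(100m)$ when $\boldsymbol x$ is a maximal clique, and $g\le-3$ otherwise. The clique $\{o\}$ then shows that each of $y_1,\ldots,y_m$ has a coefficient of size at most $1/(50m)$.

Let $\omega_v$ be the coefficient of $x_v$. Removing $v\ne o$ from a maximal clique shows that $\omega_v\ge2$. Comparing the two maximal cliques through $c_i$, and the two through $c_i'$, gives
$$\omega_{a_{i+1}}\wedge\omega_{b_{i+1}}\ge\omega_{a_i}+\omega_{b_i}-1.$$
So $\omega_{a_{k+1}}\ge2^k\ge\exp(\epsilon^{-c})$ for large $k$. □
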